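# Minimax Bias of Cross-Validatory Criteria That Reweight a Few Observations in Regular Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the bias of a model selection criterion can be reduced when the model may be refitted with only a few observations reweighted. The $n$ observations are i.i.d., the dimension is fixed, and the discrepancy is smooth, with finite moments and a nondegenerate minimum. We consider all criteria, linear or not, that use the discrepancy only through the fits in which at most $k\ge1$ weights differ from 1, and through its derivatives of order at most $r$ at those fits. With $K=k+\lfloor r/2\rfloor$, the smallest worst-case bias for the predictive risk is of exact order $n^{-2K}$. Thus, one reweighted observation is worth two derivatives. Except when $k=1$ and $r$ is a positive even number, we also obtain the sharp constant, which is governed by a single higher-order analogue of Takeuchi's penalty. In particular, no function of the $n$ paths that define the bias-corrected cross-validation criterion improves the order of its $O(n^{-2})$ bias uniformly. An explicit modification of that criterion attains the sharp constant.

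*AMS subject classifications.* Primary 62F12; Secondary 62C20, 62F40.

*Key words*: Asymptotic expansion, Bias correction, Cross-validation criterion, Jackknife, Minimax bias, Predictive risk, Weighted discrepancy function.

## 1. Introduction

Let $\boldsymbol Y=(\boldsymbol y_1,\ldots,\boldsymbol y_n)$ consist of independent observations from an unknown distribution $P$. Suppose that a candidate model with parameter $\boldsymbol\theta\in\Theta\subset\mathbb R^q$ is assessed by a discrepancy $\psi(\boldsymbol y|\boldsymbol\theta)$, such as the negative log-density. For nonnegative weights $\boldsymbol w=(w_1,\ldots,w_n)'$, put

$$\hat{\boldsymbol\theta}(\boldsymbol w)=\arg\min_{\boldsymbol\theta\in\Theta}\sum_{i=1}^n w_i\psi(\boldsymbol y_i|\boldsymbol\theta),\qquad \hat{\boldsymbol\theta}=\hat{\boldsymbol\theta}(\boldsymbol 1_n),\qquad \hat\Psi=\sum_{i=1}^n\psi(\boldsymbol y_i|\hat{\boldsymbol\theta}).$$

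The quantity to be estimated is the predictive risk

$$R_{\rm PD}=n\,{\rm E}[\psi(\boldsymbol u|\hat{\boldsymbol\theta})], \tag{1}$$

where $\boldsymbol u\sim P$ is independent of $\boldsymbol Y$. All biases below are measured on the scale of (1), which is $n$ times the risk per observation.

The criterion TIC (Takeuchi, 1976) and the cross-validation (CV) criterion (Stone, 1974) have biases of order $O(n^{-1})$. Yanagihara, Yuan, Fujisawa, and Hayashi (2013), extending Yanagihara, Tonda, and Matsumoto (2006), studied

$${\rm CV}(\lambda)=\sum_{i=1}^n\psi(\boldsymbol y_i|\hat{\boldsymbol\theta}_i(\lambda)),\qquad \hat{\boldsymbol\theta}_i(\lambda)=\hat{\boldsymbol\theta}(\boldsymbol 1_n-\lambda\boldsymbol e_i), \tag{2}$$

where $\boldsymbol e_i$ is the $i$th unit vector. Their bias-corrected CV (CCV) criterion takes $\lambda=1-1/(2n)+O(n^{-2})$ and has bias $O(n^{-2})$. Higher orders have been reached by other means. Yanagihara and Fujisawa (2012) combined the leave-one-out to leave-$k$-out criteria to obtain the bias $O(n^{-2k+1})$. Analytic corrections use higher derivatives (Withers, 1987; Konishi & Kitagawa, 2003), which can also replace refits (Giordano, Jordan, & Broderick, 2019).

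CCV uses only one point on each of the $n$ paths $\lambda\mapsto\hat{\boldsymbol\theta}_i(\lambda)$. One might hope to reach any order by combining several values of $\lambda$, or by estimating from the paths the value that makes (2) unbiased. This raises a question that, to our knowledge, has not been asked: *what is the smallest bias of any statistic computed from these paths, and how does it change when $k$ observations are reweighted at once?*

In this paper, we answer the question for regular problems of fixed dimension. If derivatives of $\psi$ up to order $r$ are also available at the refits, the minimax bias is of exact order $n^{-2K}$, where $K=k+\lfloor r/2\rfloor$. Unless $k=1$ and $r$ is a positive even number, all terms of the bias up to this order can be removed except

$$(-1)^{K+1}2^{-K}\tau_K\,n^{-2K},$$

where $\tau_K$ is defined in Section 2. No criterion has an asymptotically smaller worst-case bias over the families described in Section 4. Existing lower bounds concern particular procedures, such as the bias of the jackknife (Jiao & Han, 2020) or the mean squared error of multifold CV (Nachum, Urbanke, & Weinberger, 2025). Our bound covers every function of the refits and places no restriction on its variance.

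Section 2 defines the class of criteria. Section 3 constructs criteria with the smallest bias, and Section 4 gives the matching lower bound. Section 5 applies the results to ${\rm CV}(\lambda)$, and Section 6 concludes. The proofs are collected in the Appendix.

## 2. A Class of Criteria Based on Reweighting a Few Observations

Let $\Theta$ be a closed ball, let $\psi$ be jointly measurable, and put $f_0(\boldsymbol\theta)={\rm E}[\psi(\boldsymbol y|\boldsymbol\theta)]$. Ties in the definition of $\hat{\boldsymbol\theta}(\boldsymbol w)$ are resolved by a fixed measurable rule that depends only on the function being minimized. We call a problem $(\psi,P)$ *regular* if the following conditions hold.

**C1.** The function $\psi(\boldsymbol y|\cdot)$ is infinitely differentiable on $\Theta$, and each of its $C^j(\Theta)$ norms has finite moments of all orders.

**C2.** There are $\boldsymbol\theta_0$ and $c>0$ such that $\Theta$ contains the ball of radius $c$ about $\boldsymbol\theta_0$, and $f_0(\boldsymbol\theta)-f_0(\boldsymbol\theta_0)\ge c\|\boldsymbol\theta-\boldsymbol\theta_0\|^2$ on $\Theta$.

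The candidate model may be misspecified. A family of problems is *uniformly regular* if $\Theta$, $c$, and the moment bounds are common to its members. The integers $k$ and $r$ are fixed as $n\to\infty$. We write $X_n=O_L(c_n)$ when every moment of $X_n/c_n$ is bounded in $n$.

**DEFINITION 1.** Let $1\le k<n$ and $r\ge0$. Let $\mathcal W_k$ be the set of $\boldsymbol w\in[0,\infty)^n$ with at most $k$ entries different from 1. A *$(k,r)$-criterion* is a real-valued function of

1. the sample $\boldsymbol Y$;
2. the fits $\hat{\boldsymbol\theta}(\boldsymbol w)$ for all $\boldsymbol w\in\mathcal W_k$;
3. the derivatives of $\psi(\boldsymbol y|\cdot)$ of orders $0,\ldots,r$ at these fits, for all $\boldsymbol y$ in the sample space.

The function may depend on $n$, $\Theta$, and the sample space, but not otherwise on $(\psi,P)$. It is assumed to be measurable in $\boldsymbol Y$ and in any finite-dimensional parameter that indexes $\psi$ smoothly.

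**EXAMPLE 1.** Every ${\rm CV}(\lambda)$ is a $(1,0)$-criterion. So is any linear or nonlinear combination of these criteria, and so is ${\rm CV}(\hat\lambda)$ for any $\hat\lambda\in[0,1]$ computed from the paths and their losses. Leave-$k$-out CV is a $(k,0)$-criterion. Bootstrap criteria change a positive fraction of the weights and do not belong to the class.

Next we define the constants that appear in the biases. Put

$$\phi(f)=\min_{\boldsymbol\theta\in\Theta}f(\boldsymbol\theta),\qquad \xi_i=\psi(\boldsymbol y_i|\cdot)-f_0.$$

Let $\pi=(\pi_1\ge\cdots\ge\pi_\ell)$ be a partition, with $|\pi|=\sum_j\pi_j$, $\pi!=\prod_j\pi_j!$, and $\ell(\pi)=\ell$. Unless otherwise stated, all parts of a partition are at least 2. Define

$$\mu_\pi={\rm E}\left[\frac{\partial^{|\pi|}}{\partial s_1^{\pi_1}\cdots\partial s_\ell^{\pi_\ell}}\,\phi\Big(f_0+\sum_{i=1}^{\ell}s_i\xi_i\Big)\bigg|_{\boldsymbol s=\boldsymbol 0}\right], \tag{3}$$

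and

$$\tau_K=\mu_{(2,\ldots,2)}\qquad(K+1\text{ parts}). \tag{4}$$

Let $\boldsymbol I$ be the covariance matrix of the gradient of $\psi$ at $\boldsymbol\theta_0$, and let $\boldsymbol J$ be the Hessian of $f_0$ at $\boldsymbol\theta_0$. Then $\tau_0=\mu_{(2)}=-\gamma_1$, where $\gamma_1={\rm tr}(\boldsymbol I\boldsymbol J^{-1})$ is Takeuchi's penalty. We write $\hat\mu_\pi$ for (3) with $P$ replaced by the empirical distribution.

## 3. Criteria with the Smallest Bias

We begin with a criterion that only deletes observations. Delete a set of $j$ observations and refit the model. Record the mean loss of the deleted observations and the mean loss of the retained ones. Let $L_j$ and $A_j$ be the averages of these two means over all sets of size $j$. Define

$${\rm DCV}_k=\hat\Psi+n\sum_{j=1}^k(-1)^{j-1}\binom kj\Big(1-\frac jn\Big)^k(L_j-A_j). \tag{5}$$

This is a $(k,0)$-criterion. Its properties are as follows (see Appendix A.3 for the proof).

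**THEOREM 1.** *Uniformly over any uniformly regular family,*

$$R_{\rm PD}-{\rm E}[{\rm DCV}_k]=O(n^{-2k}),\qquad {\rm DCV}_k-{\rm CV}=O_L(n^{-1}).$$

The coefficients in (5) come from the generalized jackknife (Schucany, Gray, & Owen, 1971), and ${\rm DCV}_1$ is the corrected criterion of Burman (1989) with $n$ folds. Criterion (5) uses the same fits as that of Yanagihara and Fujisawa (2012). It gains one order by extrapolating the difference $L_j-A_j$ instead of $L_j$.

To obtain the best constant and to make use of derivatives, put $K=k+\lfloor r/2\rfloor$ and expand ${\rm DCV}_{K+1}$ about the empirical distribution. Appendix A.2 gives bounded numbers $u_\pi(n)$, depending only on $K$, $\pi$, and $n$, such that

$${\rm DCV}_{K+1}=\hat\Psi+\sum_{2\le|\pi|\le2K+2}u_\pi(n)\,n^{2-|\pi|}\hat\mu_\pi+O_L(n^{-2K-1}) \tag{6}$$

outside an event whose probability is smaller than every power of $1/n$.

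We call $\pi$ *accessible* if

$$\pi_{k+1}+\pi_{k+2}+\cdots\le r,$$

where an empty sum is zero. For such a partition, $\hat\mu_\pi$ can be computed from the information in Definition 1. The first $k$ variables in (3) are varied by reweighting, and the others are handled by derivatives of $\psi$. Let $\tilde\mu_\pi$ be the result of this computation, which is described in Appendix A.4. We set it to zero if the computation fails or if its absolute value exceeds $n$. Keeping the accessible terms in (6) gives the $(k,r)$-criterion

$${\rm OCV}_{k,r}=\hat\Psi+\sum_{\substack{2\le|\pi|\le2K+2\\ \pi\ \text{accessible}}}u_\pi(n)\,n^{2-|\pi|}\tilde\mu_\pi. \tag{7}$$

Its bias is described by the next theorem (see Appendix A.4 for the proof).

**THEOREM 2.** *Let $k\ge1$, $r\ge0$, and $K=k+\lfloor r/2\rfloor$. The following hold uniformly over any uniformly regular family.*

1. $R_{\rm PD}-{\rm E}[{\rm OCV}_{k,r}]=O(n^{-2K})$ *and* ${\rm OCV}_{k,r}-{\rm CV}=O_L(n^{-1})$.
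2. *If*
$$k\ge2,\quad\text{or}\quad r=0,\quad\text{or}\quad r\text{ is odd}, \tag{8}$$
*then*
$$R_{\rm PD}-{\rm E}[{\rm OCV}_{k,r}]=\frac{(-1)^{K+1}\tau_K}{2^Kn^{2K}}+O(n^{-2K-1/2}). \tag{9}$$

By the first property, the correction changes CV by only $O(n^{-1})$ in every moment.

## 4. A Lower Bound for the Bias

In this section, we show that the leading term in (9) cannot be removed. Put $D=2K+2$. Let $V$ be the space of homogeneous polynomials of degree $D$ on $\mathbb R^D$, and let

$$\mathcal C=\Big\{Q\in V:\ \max_{\|\boldsymbol z\|\le3}\|\nabla Q(\boldsymbol z)\|<\tfrac12,\ \ \max_{\|\boldsymbol z\|\le3}\|\nabla^2Q(\boldsymbol z)\|<\tfrac12\Big\},$$

where the matrix norm is the operator norm. This set is bounded, open, and convex. For $Q\in\mathcal C$ and $\Theta=\{\boldsymbol\theta\in\mathbb R^D:\|\boldsymbol\theta\|\le2\}$, define

$$\Lambda_Q(\boldsymbol z)=\tfrac12\|\boldsymbol z\|^2-Q(\boldsymbol z),\qquad B_Q(\boldsymbol\theta)=\max_{\|\boldsymbol z\|\le3}\{\boldsymbol\theta'\boldsymbol z-\Lambda_Q(\boldsymbol z)\},$$

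$$\psi_Q(\boldsymbol y|\boldsymbol\theta)=B_Q(\boldsymbol\theta)-\boldsymbol\theta'\boldsymbol y. \tag{10}$$

Let $\boldsymbol y$ equal the $j$th unit vector of $\mathbb R^D$ with probability $p_j>0$. Denote the family of these problems by $\mathcal Q$, and the subfamily on which $|\tau_K|\le M$ by $\mathcal Q_M$. The lower bound is the following (see Appendix A.5 for the proof).

**THEOREM 3.** *Let $k\ge1$, $r\ge0$, and $K=k+\lfloor r/2\rfloor$. The family $\mathcal Q$ is uniformly regular, and its discrepancies are strongly convex. Moreover:*

1. *There is $M_0>0$ such that, for $0<M\le M_0$,*
$$\liminf_{n\to\infty}\ n^{2K}\inf_T\ \sup_{\mathcal Q_M}\big|R_{\rm PD}-{\rm E}[T]\big|\ \ge\ 2^{-K}M,$$
*where the infimum is over all $(k,r)$-criteria.*
2. *Let $T_n$ be $(k,r)$-criteria that are continuous in $Q$ for each sample. Then $\mathcal Q$ contains a fixed problem for which $\limsup_n n^{2K}|R_{\rm PD}-{\rm E}[T_n]|>0$.*

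The restriction $M\le M_0$ is only a normalization, because multiplying $\psi$ by a positive constant multiplies $R_{\rm PD}$ and $\tau_K$ by that constant. Theorems 2 and 3 together give the answer to our question.

**COROLLARY 1.** *Let $0<M\le M_0$, and let $\mathcal P$ be a uniformly regular family that contains $\mathcal Q_M$. The minimax bias of $(k,r)$-criteria over $\mathcal P$ is of exact order $n^{-2K}$. If (8) holds and $|\tau_K|\le M$ on $\mathcal P$, then*

$$\lim_{n\to\infty}n^{2K}\inf_T\ \sup_{\mathcal P}\big|R_{\rm PD}-{\rm E}[T]\big|=2^{-K}M,$$

*and ${\rm OCV}_{k,r}$ attains the limit.*

The proof of Theorem 3 divides the $D$ categories into $K+1$ pairs. Reweighting $k$ observations leaves the frequency ratio unchanged in at least $\lfloor r/2\rfloor+1$ pairs. This gives a sample-dependent perturbation of $\psi$ that the criterion cannot detect. Hiding a perturbation from an oracle is a familiar idea in optimization (Nemirovsky & Yudin, 1983). To handle its dependence on the sample, we integrate by parts against a prior, as in the van Trees inequality (Gill & Levit, 1995).

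The bound also holds for misspecified maximum likelihood. Add one point to the sample space, with true probability zero. Give each original point the model probability $C^{-1}\exp\{-\psi_Q(\boldsymbol y|\boldsymbol\theta)\}$, where $C$ is a large constant, and give the remaining mass to the new point. The negative log-likelihood is $\psi_Q+\log C$ on the original points. Its derivatives at the new point are functions of those at the original points, so they supply no further information.

## 5. Application to the Criteria CV(λ)

For $k=1$ and $r\le1$, Corollary 1 shows that CCV already has the optimal order. Neither a combination of the criteria (2) nor an estimate of $\lambda$ from the paths, their losses, and their gradients has bias $o(n^{-2})$ uniformly. On the other hand, Theorem 2 shows that the Hessians at the same fits suffice for the bias $O(n^{-4})$.

The optimal constant for $k=1$ and $r\le 1$ can be attained with four values of $\lambda$. Define

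$${\rm SCV}={\rm CV}\Big(1-\frac1{2n}-\frac3{2n^2}\Big)+\frac8{3n}\Big\{{\rm CV}(0)-2\,{\rm CV}\big(\tfrac12\big)+{\rm CV}(1)\Big\}. \tag{11}$$

The next theorem compares it with CCV (see Appendix A.6 for the proof).

**THEOREM 4.** *Let ${\rm CCV}={\rm CV}(a_n)$, where $a_n=1-1/(2n)-\delta/n^2+O(n^{-3})$. Uniformly over any uniformly regular family,*

$$R_{\rm PD}-{\rm E}[{\rm CCV}]=\frac1{n^2}\Big\{\Big(\delta+\frac12\Big)\gamma_1+\frac23\mu_{(3)}+\frac12\tau_1\Big\}+O(n^{-3}),$$

$$R_{\rm PD}-{\rm E}[{\rm SCV}]=\frac{\tau_1}{2n^2}+O(n^{-3}).$$

**EXAMPLE 2.** Let $y>0$ have finite moments of all orders, and let $\psi(y|\theta)=\log\theta+y/\theta$. Take $\Theta\subset(0,\infty)$ to be a closed bounded interval with ${\rm E}[y]$ in its interior, and put $z=y/{\rm E}[y]-1$. The minimum in (3) is $1+\log{\rm E}[y]+\log(1+\sum_is_iz_i)$. Hence

$$\gamma_1={\rm E}[z^2],\qquad \mu_{(3)}=2{\rm E}[z^3],\qquad \tau_K=-(2K+1)!\,({\rm E}[z^2])^{K+1}.$$

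With $\delta=-1/2$, the coefficient of $n^{-2}$ in the bias is $\frac43{\rm E}[z^3]-3({\rm E}[z^2])^2$ for CCV and $-3({\rm E}[z^2])^2$ for SCV. Thus, SCV removes the term that grows with skewness. The two terms for CCV may partly cancel, so SCV need not have the smaller bias in each individual problem.

## 6. Conclusion

We have found the minimax order of the bias for criteria that reweight at most $k$ observations and use at most $r$ derivatives in regular problems. The order is $n^{-2(k+\lfloor r/2\rfloor)}$. When $r=0$, deletion alone attains this order, and fractional weights allow the sharp constant to be attained as well. The constant remains undetermined when $k=1$ and $r$ is a positive even number.

These results concern bias, and they make no claim about the frequency of selecting the best model or about computing time. A criterion designed for one known discrepancy may have a smaller bias, because it uses information that Definition 1 excludes.

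## Appendix

Fix an integer $d\ge4K+6$, with $K=k$ for Theorem 1 and $K=1$ for Theorem 4. All constants below are uniform over a uniformly regular family. A quantity is called *negligible* if it is $O_L(n^{-a})$ for every $a$.

### A.1. Expansion about the True Distribution

Let $\mathcal H$ be a Sobolev Hilbert space on the interior of $\Theta$ that embeds continuously in $C^{d+2}(\Theta)$. By C1, the functions $\psi_i=\psi(\boldsymbol y_i|\cdot)$ are i.i.d. elements of $\mathcal H$ with finite moments. The Marcinkiewicz–Zygmund inequality in Hilbert space gives, for deterministic $a_i$ and $b\ge2$,

$${\rm E}\Big\|\sum_ia_i\xi_i\Big\|^b\le C_b\Big(\sum_ia_i^2\Big)^{b/2}{\rm E}\|\xi_1\|^b. \tag{A1}$$

We write $\phi^{(j)}$ for the $j$th Fréchet derivative of $\phi$.

**LEMMA A.1.** *There is $\varepsilon_0>0$ such that, on $\mathcal B=\{f:\|f-f_0\|<\varepsilon_0\}$, each $f$ has a unique minimizer $\boldsymbol\theta(f)$, and $\phi$ has bounded derivatives of orders $1,\ldots,d+1$. Moreover, $\phi^{(1)}(f)[g]=g(\boldsymbol\theta(f))$. Each $\phi^{(j)}(f)[g_1,\ldots,g_j]$ is a universal rational function of the derivatives of order at most $j$ of $f,g_1,\ldots,g_j$ at $\boldsymbol\theta(f)$.*

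*Proof.* By C2, all minimizers of $f\in\mathcal B$ lie within $O(\varepsilon_0^{1/2})$ of $\boldsymbol\theta_0$. For small $\varepsilon_0$, the Hessian of $f$ is at least $c$ times the identity in this neighborhood. The minimizer is therefore unique. By the implicit function theorem, $\boldsymbol\theta(f)$ is of class $C^{d+1}$, and its derivative in the direction $g$ is $-(\nabla^2f)^{-1}\nabla g$, evaluated at $\boldsymbol\theta(f)$.

Since $\nabla f(\boldsymbol\theta(f))=\boldsymbol 0$, we have $\phi^{(1)}(f)[g]=g(\boldsymbol\theta(f))$. Differentiating repeatedly gives a polynomial in the entries of $(\nabla^2f)^{-1}$ and the stated derivatives. This also proves boundedness. ∎

Let $M_\pi$ be the monomial symmetric polynomial of type $\pi$. Then $N_\pi(m)=M_\pi(\boldsymbol 1_m)$ is a polynomial in $m$ of degree $\ell(\pi)$. With $\sigma=\sum_iw_i$, put

$$G(\boldsymbol w)=\sigma\,\phi(f_0)+\sum_{2\le|\pi|\le d}\frac{\mu_\pi}{\pi!}\,\sigma^{1-|\pi|}M_\pi(\boldsymbol w).$$

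**LEMMA A.2.** *For a sample of size $m+1$ and $\boldsymbol w=(t,1,\ldots,1)'$, uniformly in $t\in[0,1]$,*

$${\rm E}[\psi(\boldsymbol y_1|\hat{\boldsymbol\theta}(\boldsymbol w))]=\frac{\partial G}{\partial w_1}(\boldsymbol w)+O(m^{-d/2}).$$

*Proof.* Put $\xi_w=\sum_iw_i\xi_i/\sigma$ and $f_w=f_0+\xi_w$. If $f_w\in\mathcal B$, Lemma A.1 gives

$$\psi(\boldsymbol y_1|\hat{\boldsymbol\theta}(\boldsymbol w))=\phi(f_w)+\phi^{(1)}(f_w)[\xi_1-\xi_w].$$

Replace $\phi$ by its Taylor polynomial $\tilde\phi$ of degree $d$ at $f_0$. The error is at most $C\|\xi_w\|^d(\|\xi_1\|+\|\xi_w\|)$, whose mean is $O(m^{-d/2})$ by (A1). The event $f_w\notin\mathcal B$ has probability smaller than every power of $1/m$. Both the original loss and its polynomial replacement have bounded second moments, so this event can be ignored.

The replacement equals $\partial\{\sigma\tilde\phi(f_w)\}/\partial w_1$. Expand $\tilde\phi(f_0+\xi_w)$ multinomially. A term in which some $\xi_i$ occurs exactly once has mean zero. The other terms give ${\rm E}[\sigma\tilde\phi(f_w)]=G(\boldsymbol w)$. ∎

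Let $\alpha_m$ and $\beta_m$ be the expected in-sample and out-of-sample losses per observation for a fit to $m$ observations. Apply Lemma A.2 with $t=1$, using symmetry and Euler's identity, and also with $t=0$, using that all parts are at least 2. Subtracting the two expansions at a common sample size gives

$$\beta_m-\alpha_m=-\sum_{2\le|\pi|\le d}|\pi|\frac{\mu_\pi}{\pi!}\frac{N_\pi(m)}{m^{|\pi|}}+O(m^{-d/2})=\sum_{i=1}^{d}\frac{o_i}{m^{i}}+O(m^{-d/2}), \tag{A2}$$

where the $o_i$ are bounded constants. There is no constant term because $|\pi|>\ell(\pi)$.

### A.2. Expansion about the Empirical Distribution

Put $\bar f=n^{-1}\sum_i\psi_i$ and $\hat\xi_i=\psi_i-\bar f$, and let

$$\mathcal E=\Big\{\|\bar f-f_0\|<\varepsilon_0/2,\ \ \max_i\|\hat\xi_i\|\le\sqrt n\Big\}.$$

By (A1) and Markov's inequality, the indicator of $\mathcal E^c$ is negligible. Each of CV, (5), and (7) is bounded in absolute value by $Cn(1+\max_i\|\psi_i\|)$. Their contributions from $\mathcal E^c$ are therefore negligible.

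On $\mathcal E$, the statistic $\hat\mu_\pi$ is the average over all index tuples $(i_1,\ldots,i_\ell)$ of

$$\phi^{(|\pi|)}(\bar f)[\hat\xi_{i_1}^{\pi_1},\ldots,\hat\xi_{i_\ell}^{\pi_\ell}], \tag{A3}$$

where an exponent denotes a repeated argument. Hence $\hat\mu_\pi1_{\mathcal E}=O_L(1)$ for $|\pi|\le d$. Replacing $\bar f$ by $f_0$ throughout (A3) changes the average by $O_L(n^{-1/2})$, and tuples with a repeated index form a fraction $O(n^{-1})$. Thus,

$${\rm E}[\hat\mu_\pi1_{\mathcal E}]=\mu_\pi+O(n^{-1/2}). \tag{A4}$$

**LEMMA A.3.** *Fix $j\ge1$ and $2\le D\le d$. On $\mathcal E$,*

$$n(L_j-A_j)=\sum_{2\le|\pi|\le D}v_{j,\pi}(n)\,n^{2-|\pi|}\hat\mu_\pi+O_L(n^{1-D}),$$

*where the numbers $v_{j,\pi}(n)$ do not depend on the problem and satisfy*

$$v_{j,\pi}(n)=(-1)^{|\pi|-1}\frac{|\pi|N_\pi(j)}{j\,\pi!}+O(n^{-1}).$$

*Proof.* For a set $S$ of size $j$, put $\zeta_S=\sum_{i\in S}\hat\xi_i$. The mean of the retained losses is $\bar f-\zeta_S/(n-j)$, which lies in $\mathcal B$ for large $n$. The mean of the deleted losses is $\bar f+\zeta_S/j$. By Lemma A.1 and Taylor's theorem,

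$$\begin{aligned}n(L_j-A_j)&=\frac{n^2}{j(n-j)}\,\mathop{\rm ave}_S\ \phi^{(1)}\Big(\bar f-\frac{\zeta_S}{n-j}\Big)[\zeta_S]\\&=\frac{n^2}j\sum_{h=1}^D\frac{(-1)^{h-1}}{(h-1)!\,(n-j)^h}\,\mathop{\rm ave}_S\ \phi^{(h)}(\bar f)[\zeta_S^h]+O_L(n^{1-D}).\end{aligned}$$

The last average equals $\sum_{|\rho|=h}(h!/\rho!)N_\rho(j)U_\rho$. Here $\rho$ may have parts equal to 1, and $U_\rho$ is the average of (A3), with $\rho$ in place of $\pi$, over distinct indices.

By inclusion–exclusion, $U_\rho$ equals $\{1+O(n^{-1})\}\hat\mu_\rho$ plus a linear combination of the $\hat\mu_{\rho'}$ for which $\rho'$ is obtained by merging parts of $\rho$. The coefficients of this combination are deterministic and $O(n^{-1})$. Finally, $\hat\mu_\rho=0$ whenever $\rho$ has a part equal to 1, since $\sum_i\hat\xi_i=0$. Collecting terms proves the lemma. ∎

Taking $D=2K+2$ gives (6), with

$$u_\pi(n)=\sum_{j=1}^{K+1}(-1)^{j-1}\binom{K+1}j\Big(1-\frac jn\Big)^{K+1}v_{j,\pi}(n).$$

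Let $\pi^*=(2,\ldots,2)$ have $K+1$ parts. We have $N_{(2)}(j)=j$, while $N_{\pi^*}(j)$ is 0 for $j\le K$ and 1 for $j=K+1$. Therefore,

$$u_{(2)}(n)=-1+O(n^{-1}),\qquad u_{\pi^*}(n)=(-1)^{K+1}2^{-K}+O(n^{-1}). \tag{A5}$$

### A.3. Proof of Theorem 1

Since ${\rm E}[L_j]=\beta_{n-j}$, ${\rm E}[A_j]=\alpha_{n-j}$, and ${\rm E}[\hat\Psi]=n\alpha_n$,

$$R_{\rm PD}-{\rm E}[{\rm DCV}_k]=n^{1-k}\sum_{j=0}^k(-1)^j\binom kj(n-j)^k(\beta_{n-j}-\alpha_{n-j}).$$

The sum is the $k$th backward difference of $m^k(\beta_m-\alpha_m)$ at $m=n$. Substitute (A2). The difference annihilates $m^{k-i}$ for $1\le i\le k$, and it is $O(n^{-k-1})$ for $i>k$. The remainder contributes $O(n^{k-d/2})=O(n^{-k-1})$. Hence the bias is $O(n^{-2k})$.

On $\mathcal E$, Lemma A.3 with $D=2$ gives $n(L_j-A_j)=-\hat\mu_{(2)}+O_L(n^{-1})$. Also,

$$nA_1=\sum_{i=1}^n\phi\Big(\bar f-\frac{\hat\xi_i}{n-1}\Big)=\hat\Psi+O_L(n^{-1}),$$

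because the linear terms sum to zero. Since ${\rm CV}=nL_1$, we obtain

$${\rm CV}=\hat\Psi-\hat\mu_{(2)}+O_L(n^{-1}). \tag{A6}$$

The same expansion holds for ${\rm DCV}_k$, since $\sum_{j=1}^k(-1)^{j-1}\binom kj=1$. ∎

### A.4. Proof of Theorem 2

*Computation of accessible terms.* Let $\pi$ be accessible, and put $k'=\min(k,\ell(\pi))$ and $j=\pi_{k+1}+\pi_{k+2}+\cdots\le r$. Fix the indices in (A3). For small $\boldsymbol s\in\mathbb R^{k'}$, the function

$$f_{\boldsymbol s}=\bar f+\sum_{a\le k'}s_a\hat\xi_{i_a}$$

is a positive multiple of $\sum_iw_i\psi_i$ for some $\boldsymbol w\in\mathcal W_k$.

On $\mathcal E$, Lemma A.1 expresses $\phi^{(j)}(f_{\boldsymbol s})$, applied to the remaining arguments of (A3), through derivatives of the $\psi_i$ of order at most $r$ at $\hat{\boldsymbol\theta}(\boldsymbol w)$. Differentiating this expression $\pi_a$ times in each $s_a$ at zero gives (A3). These last derivatives are limits of finite differences along a fixed sequence of step sizes.

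The computation uses only the information in Definition 1, and on $\mathcal E$ it returns $\hat\mu_\pi$. Since $|\tilde\mu_\pi|\le n$ and $\hat\mu_\pi1_{\mathcal E}=O_L(1)$, the difference $\tilde\mu_\pi-\hat\mu_\pi1_{\mathcal E}$ is negligible.

*The omitted terms.* Put $r_0=\lfloor r/2\rfloor$. Consider a partition with more than $k$ parts, and let $j$ be the sum of its parts after the first $k$.

- If $|\pi|\le2K$, then $j\le2r_0$.
- If $|\pi|=2K+1$, then $\pi_1\ge3$, so again $j\le2r_0$.
- If $|\pi|=2K+2$ and $\pi\ne\pi^*$, then $\pi_1\ge3$ and $j\le2r_0+1$. This gives $j\le r$ when $r$ is odd, and it is impossible when $r=0$ because $j\ge2$. When $k\ge2$, parity forces $\pi_1+\pi_2\ge6$, so $j\le2r_0$.
- If $\pi=\pi^*$, then $j=2r_0+2>r$.

Thus, every term omitted in (7) has $|\pi|=2K+2$. Under (8), the only such term is $\pi^*$.

Theorem 1 for ${\rm DCV}_{K+1}$, together with (6) and (A4), now gives

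$$R_{\rm PD}-{\rm E}[{\rm OCV}_{k,r}]=n^{-2K}\sum_{\pi\ \text{omitted}}u_\pi(n)\mu_\pi+O(n^{-2K-1/2}).$$

Both claims about the bias follow, using (A5) for the second. The comparison with CV follows from (7), (A5), and (A6), since $(2)$ is accessible. ∎

### A.5. Proof of Theorem 3

*Step 1: Properties of the family.* For $\|\boldsymbol\theta\|<5/2$, the map $\boldsymbol z\mapsto\boldsymbol\theta+\nabla Q(\boldsymbol z)$ is a contraction of the closed ball of radius 3 into its interior. Its fixed point is the maximizer that defines $B_Q(\boldsymbol\theta)$. Hence $B_Q$ is smooth, $\nabla B_Q$ is the inverse map of $\nabla\Lambda_Q$, and the eigenvalues of $\nabla^2B_Q$ lie in $[2/3,2]$. Each derivative of $B_Q$ is bounded on $\Theta$, uniformly in $Q\in\mathcal C$.

For $\|\boldsymbol z\|<3/2$, the function $B_Q(\boldsymbol\theta)-\boldsymbol\theta'\boldsymbol z$ has minimizer $\nabla\Lambda_Q(\boldsymbol z)\in\Theta$ and minimum $-\Lambda_Q(\boldsymbol z)$. Taking $\boldsymbol z=\boldsymbol p$ gives $\|\boldsymbol\theta_0\|\le3/2$. Thus, $\mathcal Q$ is uniformly regular with $c=1/3$. Since $D\ge4$, definition (4) becomes

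$$\tau_K(\boldsymbol p,Q)={\rm E}\big[Q^{(D)}[(\boldsymbol y_1-\boldsymbol p)^2,\ldots,(\boldsymbol y_{K+1}-\boldsymbol p)^2]\big], \tag{A7}$$

which is linear in $Q$ and polynomial in $\boldsymbol p$.

Put $\bar{\boldsymbol y}_w=\sum_iw_i\boldsymbol y_i/\sum_iw_i$. Then

$$\hat{\boldsymbol\theta}(\boldsymbol w)=\nabla\Lambda_Q(\bar{\boldsymbol y}_w),\qquad B_Q(\hat{\boldsymbol\theta}(\boldsymbol w))=\hat{\boldsymbol\theta}(\boldsymbol w)'\bar{\boldsymbol y}_w-\Lambda_Q(\bar{\boldsymbol y}_w).$$

The higher derivatives of $B_Q$ at this fit follow by differentiating the inverse map. Consequently, the information in Definition 1 depends on $Q$ only through its derivatives of order at most $\max(r,1)$ at the points $\bar{\boldsymbol y}_w$, $\boldsymbol w\in\mathcal W_k$.

Put $r_0=\lfloor r/2\rfloor$. Every $(k,r)$-criterion is a $(k,2r_0+1)$-criterion, and $K$ is the same for both classes. We may therefore assume that $r=2r_0+1$, so that (9) holds.

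*Step 2: An undetectable perturbation.* For a probability vector $\boldsymbol x$, define $Q_{\boldsymbol x}\in V$ by

$$Q_{\boldsymbol x}(\boldsymbol z)=\prod_{l=1}^{K+1}h_{l,\boldsymbol x}(\boldsymbol z)^2,\qquad h_{l,\boldsymbol x}(\boldsymbol z)=x_{2l}z_{2l-1}-x_{2l-1}z_{2l}.$$

Let $\boldsymbol x$ be the vector of sample frequencies, and let $\boldsymbol w\in\mathcal W_k$. At least $K+1-k=r_0+1$ of the pairs of categories $\{2l-1,2l\}$ contain no reweighted observation. For each such pair, $h_{l,\boldsymbol x}(\bar{\boldsymbol y}_w)=0$. Hence all derivatives of $Q_{\boldsymbol x}$ of order at most $2r_0+1$ vanish at $\bar{\boldsymbol y}_w$. By Step 1, every $(k,r)$-criterion satisfies

$$T(\boldsymbol Y,Q+sQ_{\boldsymbol x})=T(\boldsymbol Y,Q)\qquad\text{whenever }Q,\ Q+sQ_{\boldsymbol x}\in\mathcal C. \tag{A8}$$

We also need

$$\tau_K(\boldsymbol p,Q_{\boldsymbol p})>0. \tag{A9}$$

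Indeed, $h_{l,\boldsymbol p}(\boldsymbol p)=0$, and $h_{l,\boldsymbol p}(\boldsymbol y)h_{l',\boldsymbol p}(\boldsymbol y)=0$ for $l\ne l'$ because $\boldsymbol y$ is a coordinate vector. When (A7) is expanded by the product rule, the only surviving terms assign both copies of each factor to the same observation. Each of these terms has mean $\prod_l{\rm E}[h_{l,\boldsymbol p}(\boldsymbol y)^2]>0$.

*Step 3: A weight function that annihilates every criterion.* Write $p_j(\boldsymbol\eta)=e^{\eta_j}/\sum_ie^{\eta_i}$ for $\boldsymbol\eta\in\mathbb R^D$. An ordered sample with frequencies $\boldsymbol x$ has probability $F_{\boldsymbol x}(\boldsymbol\eta)=\prod_jp_j^{nx_j}$, and

$$\Big(p_j+\frac1n\frac\partial{\partial\eta_j}\Big)F_{\boldsymbol x}=x_jF_{\boldsymbol x}.$$

Let $\chi$ and $\nu$ be smooth probability densities with compact supports in $\mathbb R^D$ and $\mathcal C$, respectively. Put $X_j=p_j-n^{-1}\partial/\partial\eta_j$. Repeated integration by parts gives, for every multi-index $\boldsymbol\kappa$,

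$$\int(X^{\boldsymbol\kappa}\chi)F_{\boldsymbol x}\,d\boldsymbol\eta=\boldsymbol x^{\boldsymbol\kappa}\int\chi F_{\boldsymbol x}\,d\boldsymbol\eta. \tag{A10}$$

Write $Q_{\boldsymbol x}=\sum_{\boldsymbol\kappa}\boldsymbol x^{\boldsymbol\kappa}Q^{[\boldsymbol\kappa]}$, a finite sum with fixed $Q^{[\boldsymbol\kappa]}\in V$. Let $\partial_H$ denote differentiation on $V$ in the direction $H$, and define

$$W_n(\boldsymbol\eta,Q)=\sum_{\boldsymbol\kappa}(X^{\boldsymbol\kappa}\chi)(\boldsymbol\eta)\,\partial_{Q^{[\boldsymbol\kappa]}}\nu(Q).$$

The support of $W_n$ is contained in $\mathcal S={\rm supp}\,\chi\times{\rm supp}\,\nu$. By (A10),

$$\int W_nF_{\boldsymbol x}\,d\boldsymbol\eta=\partial_{Q_{\boldsymbol x}}\nu(Q)\int\chi F_{\boldsymbol x}\,d\boldsymbol\eta. \tag{A11}$$

Let $T$ be a $(k,r)$-criterion whose bias is bounded on $\mathcal S$. Average $T$ over the samples with frequencies $\boldsymbol x$, and call the result $\bar T(\boldsymbol x,Q)$. The functions $F_{\boldsymbol x}$ are linearly independent on every open set. Hence $\bar T(\boldsymbol x,Q)$ is a linear combination, with coefficients free of $Q$, of the values of ${\rm E}[T]$ at finitely many $\boldsymbol\eta\in{\rm supp}\,\chi$. In particular, it is bounded on ${\rm supp}\,\nu$.

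By (A8), $\bar T(\boldsymbol x,\cdot)$ is constant on each line in the direction $Q_{\boldsymbol x}$, within $\mathcal C$. Integrating along these lines gives $\int\bar T(\boldsymbol x,Q)\,\partial_{Q_{\boldsymbol x}}\nu\,dQ=0$. Summing (A11) over the finitely many samples, we conclude that

$$\iint W_n\,{\rm E}[T]\,d\boldsymbol\eta\,dQ=0. \tag{A12}$$

*Step 4: The weighted bias.* By (A12), the integral

$$I_n=\iint W_n\,(R_{\rm PD}-{\rm E}[T])\,d\boldsymbol\eta\,dQ$$

is the same for all such criteria. We evaluate it with $T={\rm OCV}_{k,r}$.

Since $X^{\boldsymbol\kappa}\chi=\boldsymbol p^{\boldsymbol\kappa}\chi+O(n^{-1})$, the function $W_n$ converges uniformly to $\chi(\boldsymbol\eta)\,\partial_{Q_{\boldsymbol p}}\nu(Q)$. Use (9), and integrate by parts in $Q$, recalling that (A7) is linear in $Q$. This gives

$$\lim_{n\to\infty}n^{2K}I_n=(-1)^K2^{-K}\int\chi\,\tau_K(\boldsymbol p,Q_{\boldsymbol p})\,d\boldsymbol\eta, \tag{A13}$$

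which is nonzero by (A9).

For every criterion, including those with unbounded bias, we have $\sup_{\mathcal S}|R_{\rm PD}-{\rm E}[T]|\ge|I_n|/\|W_n\|_1$. Thus,

$$\liminf_{n\to\infty}n^{2K}\inf_T\sup_{\mathcal S}|R_{\rm PD}-{\rm E}[T]|\ \ge\ 2^{-K}\,\frac{\int\chi\,\tau_K(\boldsymbol p,Q_{\boldsymbol p})\,d\boldsymbol\eta}{\int\chi\,\|\partial_{Q_{\boldsymbol p}}\nu\|_1\,d\boldsymbol\eta}. \tag{A14}$$

*Step 5: Proof of Property 1.* Let $\boldsymbol p_0=\boldsymbol p(\boldsymbol 0)$, $Q_0=Q_{\boldsymbol p_0}$, and $t_0=\tau_K(\boldsymbol p_0,Q_0)>0$. Let $V_0$ be the kernel of $\tau_K(\boldsymbol p_0,\cdot)$, so that $V=\mathbb RQ_0\oplus V_0$. Choose $M_0>0$ such that $sQ_0\in\mathcal C$ for $|s|\le M_0/t_0$.

Fix $0<b<M/t_0$ and $\varepsilon>0$. For $H\in V_0$, take

$$\nu(sQ_0+H)=\nu_1(s)\,\nu_2(H).$$

Here $\nu_1$ is a smoothed uniform density supported in $[-b,b]$, with $\|\nu_1'\|_1\le(1+\varepsilon)/b$. The density $\nu_2$ is supported so close to zero that ${\rm supp}\,\nu\subset\mathcal C$.

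On ${\rm supp}\,\nu$ we have $|\tau_K(\boldsymbol p_0,Q)|\le bt_0<M$. Hence the problems indexed by $\mathcal S$ belong to $\mathcal Q_M$ once ${\rm supp}\,\chi$ is sufficiently close to zero. As this support shrinks to zero, the ratio in (A14) tends to

$$\frac{t_0}{\|\nu_1'\|_1}\ge\frac{bt_0}{1+\varepsilon}.$$

Letting $\varepsilon\downarrow0$ and $b\uparrow M/t_0$ proves Property 1.

*Step 6: Proof of Property 2.* The functions $g_n=n^{2K}(R_{\rm PD}-{\rm E}[T_n])$ are continuous on $\mathbb R^D\times\mathcal C$. Suppose that they tend to zero at every point. By Baire's theorem, they are uniformly bounded on some nonempty open set. Choose $\chi$ and $\nu$ so that $\mathcal S$ lies in this set. Dominated convergence then gives $n^{2K}I_n=\iint W_ng_n\to0$, which contradicts (A13). ∎

### A.6. Proof of Theorem 4

Let $S_\rho(\boldsymbol w)=\prod_j\sum_iw_i^{\rho_j}$. Expressing the $M_\pi$ through these products of power sums, we can write

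$$G(\boldsymbol w)=\sigma\phi(f_0)+\sum_\rho c_\rho\,\sigma^{1-|\rho|}S_\rho(\boldsymbol w).$$

Only partitions with all parts at least 2 occur, and the $c_\rho$ are bounded. Merging parts produces a part of size at least 4, so

$$c_{(2)}=-\frac{\gamma_1}2,\qquad c_{(3)}=\frac{\mu_{(3)}}6,\qquad c_{(2,2)}=\frac{\tau_1}8.$$

Put $h=1/n$ and $t=1-\lambda$. Lemma A.2 gives

$$\frac1n\{{\rm E}[{\rm CV}(\lambda)]-R_{\rm PD}\}=\sum_\rho c_\rho\,e_\rho(t)+O(h^4),$$

where

$$e_\rho(t)=\frac{d}{dt}\,\frac{\prod_j(n-1+t^{\rho_j})}{(n-1+t)^{|\rho|-1}}-(1-|\rho|)\,n^{\ell(\rho)-|\rho|}.$$

If $|\rho|-\ell(\rho)\ge4$, then $e_\rho(t)=O(h^4)$. For the six other partitions, direct expansion gives the following, with errors $O(h^4)$ uniformly on $[0,1]$:

$$\begin{aligned}
e_{(2)}&=2th-(1-4t+3t^2)h^2-(1-6t+9t^2-4t^3)h^3,\\
e_{(3)}&=3t^2h^2-(4-6t-6t^2+8t^3)h^3,\\
e_{(2,2)}&=4th^2-(6-20t+18t^2-4t^3)h^3,\\
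e_{(4)}&=4t^3h^3,\qquad e_{(3,2)}=(2t+3t^2)h^3,\qquad e_{(2,2,2)}=6th^3.
\end{aligned}$$

Let $T$ be the integral of ${\rm CV}(1-t)$ against a signed measure on $[0,1]$ with total mass 1 and bounded total variation. Suppose that its first three moments are

$$\frac h2+\delta h^2+O(h^3),\qquad \omega h+O(h^2),\qquad O(h).$$

The integrals of $e_{(2)}$, $e_{(3)}$, and $e_{(2,2)}$ are then $(2\delta+1-3\omega)h^3$, $(3\omega-4)h^3$, and $-4h^3$, respectively, up to $O(h^4)$. The other integrals are $O(h^4)$. Therefore,

$$R_{\rm PD}-{\rm E}[T]=\frac1{n^2}\Big\{\frac{2\delta+1-3\omega}2\,\gamma_1+\frac{4-3\omega}6\,\mu_{(3)}+\frac{\tau_1}2\Big\}+O(n^{-3}).$$

For CCV we have $\omega=0$. For SCV in (11), we have $\delta=3/2$ and $\omega=4/3$. ∎
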